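# Local Minimizers of a Quadratic Matrix Function with Several Quadratic Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Martínez proved that a quadratic function on a sphere has at most one local-nonglobal (LNG) minimizer. We extend this theorem to quadratic matrix programs whose unknown has n rows, each of real dimension r, and which have m ≤ r quadratic constraints. We assume the Mangasarian–Fromovitz condition, a positive definite Lagrangian Hessian for some admissible multiplier, and at least one nonlinear constraint. If m < r, there is no LNG minimizer. If m = r, we characterize the strict LNG minimizers by a system of secular equations and prove that every sublevel set has at most two connected components. If, in addition, the Hessians are simultaneously diagonalizable, there is at most one LNG minimizer for each facet of the dual polyhedron, and hence at most n in all. The bound n is attained for every r ≥ 2, and both bounds fail for m = r + 1. The case m = r = 1 contains Martínez's theorem, and the case m = r = 2 contains the complex Celis–Dennis–Tapia problem.

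## 1. Introduction

Let $\mathbb K$ be $\mathbb R$ or $\mathbb C$, put $\beta=\dim_{\mathbb R}\mathbb K$, and give $\mathbb K^{n\times p}$ the inner product $\langle X,Y\rangle=\operatorname{Re}\operatorname{tr}X^*Y$. Each row of $X$ has real dimension $r=\beta p$. Our subject is the problem

$$\text{Minimize } q_0(X)\quad \text{s.t.}\quad q_i(X)=0\ (i\in\mathcal E),\qquad q_i(X)\le 0\ (i\in\mathcal I),\tag{1.1}$$

where $\mathcal E,\mathcal I$ partition $\{1,\dots,m\}$ and

$$q_i(X)=\langle X,A_iX\rangle+2\langle B_i,X\rangle+c_i,\qquad A_i=A_i^*\in\mathbb K^{n\times n}.\tag{1.2}$$

Write $A(\lambda)=A_0+\sum_i\lambda_iA_i$, and call $\lambda\in\mathbb R^m$ *admissible* if $\lambda_i\ge0$ for $i\in\mathcal I$. We assume throughout:

**(A1)** The feasible set is nonempty, and the Mangasarian–Fromovitz constraint qualification holds at each of its points.

**(A2)** $A(\bar\lambda)\succ0$ for some admissible $\bar\lambda$, and $A_1,\dots,A_m$ are not all zero.

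Both hold for a sphere. They also hold for convex inequality constraints that include a ball and have a strictly feasible point. We call the data *diagonalizable* if there is a nonsingular $R$ such that $R^*A_0R,\dots,R^*A_mR$ are all diagonal. For $m=1$ this follows from (A2).

Problem (1.1) with $m\le r$ covers the following situations.

**(a) One real constraint ($m=r=1$).** For the sphere, Martínez [9] proved that there is at most one LNG minimizer. He showed that the derivative of the secular function is nonnegative at its multiplier, and that positivity is sufficient. Wang and Xia [14] proved that positivity is also necessary. Lucidi, Palagi and Roma [8] proved strict complementarity for the ball. Wang, Song and Xia [13] showed that the LNG minimizer has the second smallest value among Karush–Kuhn–Tucker (KKT) points. For a general quadric, the optimality conditions are in [12], and Ai, Zhang and Yuan [1] proved that there are at most two LNG minimizers under joint positive definiteness.

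**(b) Complex vectors with one or two constraints ($r=2$).** With one constraint there is no LNG minimizer [12]. With two, Beck and Eldar [3] proved strong duality, which describes the global minimizers.

**(c) Real quadratic matrix programs ($r=p$).** Beck [2] proved that the semidefinite relaxation is exact for $m\le r$. This again concerns global minimizers.

We know of no earlier description of the LNG minimizers when $m=r\ge2$. The closest work with several constraints is [11], on real homogeneous problems with two constraints. Dimension-free bounds should not be expected for real vectors with two constraints, since three real quadrics in projective $N$-space can meet in order $N^2$ components [6].

We show that $m=r$ is the threshold at which LNG minimizers appear, and that Martínez's uniqueness persists there in two forms:

- At each level, at most one local minimizer is disconnected from the global minimizers within the sublevel set.
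- For diagonalizable data, each facet of the dual polyhedron $\{\lambda:A(\lambda)\succeq0\}$ accounts for at most one LNG minimizer. For the sphere this polyhedron is a half-line.

We do not determine the largest total number of LNG minimizers for nondiagonalizable data.

Section 2 contains the characterization and the bounds. Section 3 shows that the bounds are sharp. Section 4 applies them to the complex Celis–Dennis–Tapia (CDT) problem.

## 2. Local Minimizers with at Most r Constraints

Put $B(\lambda)=B_0+\sum_i\lambda_iB_i$, $L(X,\lambda)=q_0(X)+\sum_i\lambda_iq_i(X)$ and $G_i(X)=A_iX+B_i=\frac12\nabla q_i(X)$. On the feasible set we have $q_0\ge L(\cdot,\bar\lambda)$. Hence the sublevel sets

$$\mathcal F_t=\{X\text{ feasible}: q_0(X)\le t\}$$

are compact, and global minimizers exist.

A feasible $X$ is a KKT point with multiplier $\lambda$ if $\lambda$ is admissible, $\lambda_iq_i(X)=0$ for $i=1,\dots,m$, and $A(\lambda)X+B(\lambda)=0$. In that case

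$$L(X+D,\lambda)=q_0(X)+\langle D,A(\lambda)D\rangle\quad\text{for all }D.\tag{2.1}$$

In particular, $X$ is a global minimizer if $A(\lambda)\succeq0$.

We use the following standard necessary conditions [4, Chapters 3 and 5]. Under (A1), the set $\mathcal M$ of multipliers of a local minimizer $X$ is nonempty, compact and convex. Moreover,

$$\max_{\lambda\in\mathcal M}\langle Y,A(\lambda)Y\rangle\ge0\tag{2.2}$$

whenever $\langle G_i(X),Y\rangle=0$ for $i\in\{0\}\cup\mathcal E$ and $\langle G_i(X),Y\rangle\le0$ for the active $i\in\mathcal I$.

Let $T$ denote the orthogonal complement of the active constraint gradients at $X$. Then (2.2) applies to every $Y\in T$. For $0\ne u\in\mathbb K^n$, put

$$N_u=\{uw^*:w\in\mathbb K^p\}.$$

This subspace has real dimension $r$. The form $\langle Y,AY\rangle$ is negative definite on it whenever $u^*Au<0$.

We begin with two lemmas. The first rests on the finite-dimensional case of Pontryagin's theorem on nonpositive eigenvectors (see [7]), which we prove for completeness.

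**Lemma 2.1.** *Let $A,C$ be Hermitian, with $A$ nonsingular and having exactly one negative eigenvalue. Put $S=A^{-1}C$ and, for $Y\in\mathbb K^{n\times p}$, put $\sigma_k=\langle Y,AS^kY\rangle$. Then $S$ has an eigenvalue $z$, with real part $a$, such that the following hold for every $Y$.*

*(a) $\sigma_2-2a\sigma_1+|z|^2\sigma_0\ge0$, and equality implies $(S-zI)(S-\bar zI)Y=0$.*

*(b) If $C$ is also nonsingular with exactly one negative eigenvalue, and $a\ge0$, then $\sigma_1-2a\sigma_0+|z|^2\sigma_{-1}\ge0$.*

**Proof.** We work in $\mathbb C^n$ and use $S^*A=AS=C$. We first find $u\neq0$ and $z$ with $Su=zu$ and $u^*Au\le0$.

- If $S$ has a nonreal eigenvalue $z$, its eigenvector satisfies $u^*Cu=z\,u^*Au$, so $u^*Au=0$.
- If an eigenvector for a real $z$ has the form $u=(S-zI)w$, then $u^*Au=w^*A(S-zI)u=0$.
- Otherwise $\mathbb C^n$ is an $A$-orthogonal sum of eigenspaces of $S$, and $A$ cannot be positive definite on all of them.

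If $u^*Av=0$ and $v\notin\mathbb Cu$, then $v^*Av>0$. Indeed, otherwise $A$ would be negative semidefinite on the plane spanned by $u$ and $v$. Thus $A$ is positive semidefinite on the hyperplane $u^*Av=0$, and there $v^*Av$ vanishes only on multiples of $u$.

Since $u^*AS=\bar z\,u^*A$, the columns of $Z=(S-\bar zI)Y$ lie in this hyperplane. Therefore

$$0\le\operatorname{tr}Z^*AZ=\sigma_2-2a\sigma_1+|z|^2\sigma_0.$$

Equality makes each column of $Z$ a multiple of $u$. This proves (a).

In case (b), $u^*Cu=z\,u^*Au\le0$, because either $z\ge0$ or $u^*Au=0$. Hence $C$ is positive semidefinite on the hyperplane $u^*Cv=0$. The columns of $Z'=S^{-1}Z$ lie in that hyperplane, and $\operatorname{tr}Z'^*CZ'=\sigma_1-2a\sigma_0+|z|^2\sigma_{-1}$. □

The second lemma extends the device used in [8] to leave a nonglobal KKT point.

**Lemma 2.2.** *Let $m=r$. Let $X$ be a KKT point at which all constraints are active, and let $A=A(\lambda)$ be positive semidefinite on $T$.*

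*(a) If $u^*Au<0$, the system $q_i(X+Z)=0$, $i=1,\dots,m$, has at most one nonzero solution $Z\in N_u$.*

*(b) If $A\not\succeq0$, then $X$ is not a global minimizer.*

**Proof.** If $u^*Au<0$, then $N_u\cap T=\{0\}$. So $Z\mapsto(\langle G_i(X),Z\rangle)_{i=1}^m$ maps $N_u$ isomorphically onto $\mathbb R^m$. Let $w_0$ solve

$$2\langle G_i(X),uw_0^*\rangle=-u^*A_iu,\qquad i=1,\dots,m.\tag{2.3}$$

For $Z=uw^*$, the system in (a) is equivalent to $w=\|w\|^2w_0$. It has no nonzero solution if $w_0=0$. Otherwise its only nonzero solution is $w=w_0/\|w_0\|^2$.

For (b), the set $\{u:u^*Au<0\}$ is open and nonempty. By (A2) it contains a vector with $u^*A_iu\ne0$ for some $i\ge1$. Then $w_0\neq0$, and by (2.1) the feasible point $X+uw_0^*/\|w_0\|^2$ has a smaller value than $X$. □

The next theorem locates the multipliers. Its proof uses Pataki's rank reduction [10], as does the analysis of low-rank factorizations in [5]. It also uses a correction along a negative direction, which appears for $m=1$ in [1, 12].

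**Theorem 2.1.** *Assume (A1), (A2) and $m\le r$, and let $X$ be an LNG minimizer. Then $m=r$, all constraints are active at $X$, and their gradients are linearly independent. The unique multiplier satisfies $\lambda_i>0$ for $i\in\mathcal I$, and $A(\lambda)$ is nonsingular with exactly one negative eigenvalue.*

**Proof.** Let $\rho$ be the rank of the active gradients, and suppose that $h=r-\rho\ge1$. Then $\dim\mathcal M\le m-\rho\le h$. So the matrices $A(\lambda)$, $\lambda\in\mathcal M$, span a real space of dimension at most $h+1$.

None of these matrices is positive semidefinite. By separation, there is $P\succeq0$ with $\operatorname{tr}PA(\lambda)<0$ for all $\lambda\in\mathcal M$. Choose such a $P$ of least rank $k\geq1$, and write $P=UU^*$ with $U=(u_1,\dots,u_k)$.

The Hermitian $k\times k$ matrices form a space of real dimension $k+\beta k(k-1)/2$. If this exceeded $h+1$, some Hermitian $W\ne0$ would satisfy $\operatorname{tr}(UWU^*A(\lambda))=0$ on $\mathcal M$. For a suitable real $s$, the matrix $U(I+sW)U^*$ would then be a choice of smaller rank. Hence $k+\beta k(k-1)/2\le h+1$. Together with $h\ge1$, this gives $\beta(k-1)\le h-1$.

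Now choose orthonormal vectors $w_1,\dots,w_k\in\mathbb K^p$ successively, so that $u_jw_j^*\in T$. This is possible because each $w_j$ is subject to at most $\rho+\beta(k-1)\le r-1$ homogeneous real linear equations. The matrix $Y=\sum_ju_jw_j^*$ lies in $T$ and satisfies $YY^*=P$. Thus $\langle Y,A(\lambda)Y\rangle<0$ on $\mathcal M$, which contradicts (2.2).

Therefore $\rho=m=r$, and the multiplier $\lambda$ is unique. The matrix $A=A(\lambda)$ is positive semidefinite on $T$, which has codimension $r$. Two negative eigenvalues would give a negative definite subspace of real dimension $2r$, so $A$ has exactly one.

Fix $u$ with $u^*Au<0$. As in Lemma 2.2, the constraint gradients map $N_u$ isomorphically onto $\mathbb R^m$. Suppose $\lambda_j=0$ for some $j\in\mathcal I$. Take $Y\in N_u$ with $\langle G_j(X),Y\rangle=-1$ and $\langle G_i(X),Y\rangle=0$ for the other constraints. Then $\langle G_0(X),Y\rangle=0$, and $Y$ violates (2.2). So $\lambda_j>0$.

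We next prove a statement that will be used again.

**(∗)** *If $(X',\lambda')$ is close to $(X,\lambda)$ and $A(\lambda')X'+B(\lambda')=0$, then $L(X',\lambda')\ge q_0(X)$. Equality implies $q_i(X')=q_i(X)$ for $i=0,\dots,m$.*

By the implicit function theorem there is $Z\in N_u$, tending to zero as $X'\to X$, with $q_i(X'+Z)=0$ for $i=1,\dots,m$. Local minimality gives

$$q_0(X)\le q_0(X'+Z)=L(X',\lambda')+\langle Z,A(\lambda')Z\rangle.$$

The last term is negative unless $Z=0$, and (∗) follows.

Finally, suppose $AY=0$ with $Y\ne0$. Apply (∗) to $(X+sY,\lambda)$ for small $s$. Equality holds by (2.1), so every $q_i$ is constant along this segment. Hence $\langle Y,A_iY\rangle=0$ for $i=0,\dots,m$, which contradicts $A(\bar\lambda)\succ0$. □

Wherever $A(\lambda)$ is nonsingular, define

$$X(\lambda)=-A(\lambda)^{-1}B(\lambda),\qquad d(\lambda)=L(X(\lambda),\lambda),\qquad \varphi(\lambda)=\big(q_i(X(\lambda))\big)_{i=1}^m .$$

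Writing $G_i=G_i(X(\lambda))$ and differentiating, we obtain

$$\nabla d=\varphi,\qquad \varphi'(\lambda)=-2\big[\langle G_i,A(\lambda)^{-1}G_j\rangle\big]_{i,j=1}^m.\tag{2.4}$$

For the sphere of radius $\Delta$, $\varphi$ is Martínez's secular function minus $\Delta^2$.

**Theorem 2.2.** *Assume (A1), (A2) and $m=r$.*

*(i) $X$ is a strict LNG minimizer if and only if $X=X(\lambda)$, where $\lambda_i>0$ for $i\in\mathcal I$, $A(\lambda)$ is nonsingular with exactly one negative eigenvalue, and*

$$\varphi(\lambda)=0,\qquad\varphi'(\lambda)\succ0.\tag{2.5}$$

*(ii) A nonstrict LNG minimizer lies in a connected set of feasible points on which $q_0$ is constant and which contains a point that is not a local minimizer.*

*(iii) If the data are diagonalizable, every LNG minimizer is strict.*

**Proof.** Suppose the conditions in (i) hold, and write $A=A(\lambda)$. The form $\langle Y,AY\rangle$ is nondegenerate and has exactly $r$ negative squares. By (2.4), it is negative definite on the $r$-dimensional span of the matrices $A^{-1}G_i$. It is therefore positive definite on the $A$-orthogonal complement of this span, which is $T$. The second-order sufficient conditions show that $X$ is a strict local minimizer. By Lemma 2.2(b), it is not global.

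Conversely, let $X$ be an LNG minimizer with multiplier $\lambda$. Theorem 2.1 gives all the conditions except $\varphi'(\lambda)\succ0$. By (∗), $\lambda$ is a local minimizer of $d$, so $\varphi'(\lambda)\succeq0$.

Suppose $v^T\varphi'(\lambda)v=0$ for some $v\ne0$. Put

$$C=\sum_iv_iA_i,\qquad S=A^{-1}C,\qquad Y=A^{-1}\sum_iv_iG_i\ne0.$$

In the notation of Lemma 2.1, for small $s$,

$$X(\lambda+sv)=X-s(I+sS)^{-1}Y,\qquad d(\lambda+sv)=d(\lambda)-s^2\sum_{k\ge0}(-s)^k\sigma_k.\tag{2.6}$$

We have $\sigma_0=0$, so local minimality of $d$ forces $\sigma_1=0$ and $\sigma_2\le0$. By Lemma 2.1(a),

$$S^2Y-2aSY+|z|^2Y=0.\tag{2.7}$$

The resulting recurrence gives $\sigma_k=0$ for all $k$. Thus $d(\lambda+sv)$ is constant. By (∗), all of $q_0,\dots,q_m$ are constant on the curve $\Gamma(s)=X-s(I+sS)^{-1}Y$ near $s=0$. So $X$ is not strict, and (i) is proved.

For a nonstrict LNG minimizer, such a $v$ exists by (i). From now on, restrict $S$ to the real span of $Y$ and $SY$, which is invariant by (2.7). Since $\Gamma$ is rational, the $q_i$ are constant on it wherever it is defined. If $z$ were real, the curve

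$$\Gamma(s)=X-\frac{s}{1+sz}\,Y+\frac{s^2}{(1+sz)^2}\,(S-zI)Y$$

would be unbounded, contrary to the compactness of the sublevel sets. Hence $z$ is not real. For diagonalizable data all eigenvalues of $A^{-1}C$ are real, which proves (iii).

Since $z$ is not real, $\Gamma$ is defined for all real $s$ and tends to $X_\infty=X-S^{-1}Y$ as $s\to\infty$. This point is feasible, has the same value as $X$, and satisfies

$$\sum_iv_iG_i(X_\infty)=AY-CS^{-1}Y=0.$$

By Theorem 2.1, it is not a local minimizer. This proves (ii). □

We can now prove the main theorem.

**Theorem 2.3.** *Assume (A1), (A2) and $m=r$.*

*(i) No other KKT point has the same objective value as a strict LNG minimizer.*

*(ii) Every sublevel set $\mathcal F_t$ has at most two connected components. A component that contains no global minimizer contains exactly one local minimizer.*

*(iii) If two distinct strict LNG minimizers have multipliers $\lambda$ and $\lambda'$, then $A(\lambda)^{-1}A(\lambda')$ has an eigenvalue with negative real part.*

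*(iv) If the data are diagonalizable, the number of LNG minimizers is at most the number of facets of the polyhedron $\mathcal P=\{\lambda\in\mathbb R^m:A(\lambda)\succeq0\}$. In particular, it is at most $n$.*

**Proof.** Let $X$ be a strict LNG minimizer and $X'\ne X$ a KKT point, with multipliers $\lambda$ and $\lambda'$. Put $\delta=q_0(X')-q_0(X)$. We use Lemma 2.1 with $A=A(\lambda)$, $C=A(\lambda')$ and $Y=X'-X$.

Apply (2.1) at both points. Since all constraints are active at $X$,

$$\sigma_0=L(X',\lambda)-q_0(X)\le\delta,\qquad\sigma_1=L(X,\lambda')-q_0(X')=-\delta.\tag{2.8}$$

The vector $v=\lambda'-\lambda$ is nonzero, because $A$ is nonsingular and $X'\neq X$. Also,

$$\sum_iv_iG_i(X)=A(\lambda')X+B(\lambda')=-CY.$$

By (2.4) and (2.5),

$$\sigma_2=\langle CY,A^{-1}CY\rangle=-\tfrac12v^T\varphi'(\lambda)v<0.\tag{2.9}$$

If $\delta=0$, then (2.8) and (2.9) contradict Lemma 2.1(a). This proves (i).

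To prove (iii), let $X'$ also be a strict LNG minimizer. Then $\sigma_0=\delta$. Exchanging the two points in (2.9) gives $\sigma_{-1}=\langle AY,C^{-1}AY\rangle<0$. If $a\ge0$, the two parts of Lemma 2.1 read

$$\sigma_2+(2a+|z|^2)\delta\ge0,\qquad |z|^2\sigma_{-1}-(1+2a)\delta\ge0.$$

The first forces $\delta>0$ and the second forces $\delta\le0$. Hence $a<0$.

For (iv), write $R^*A(\lambda)R=\operatorname{Diag}(\ell_1(\lambda),\dots,\ell_n(\lambda))$, with real affine functions $\ell_k$. Every LNG minimizer is strict. At its multiplier, one $\ell_k$ is negative and the others are positive.

Two LNG minimizers cannot have the same index $k$. If they did, all eigenvalues $\ell_j(\lambda')/\ell_j(\lambda)$ of $A(\lambda)^{-1}A(\lambda')$ would be positive, contrary to (iii). Moreover, the segment from $\bar\lambda$ to the multiplier leaves $\mathcal P$ at a point where only $\ell_k$ vanishes. So each index that occurs defines a facet, and different indices define different facets. This proves (iv).

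We turn to (ii). Suppose that $\mathcal F_t$ has at least three components. It is then covered by three disjoint open sets $O_1,O_2,O_3$, each of which meets it. By compactness, these sets also cover $\mathcal F_{t'}$ for some $t'>t$. The sets $\Omega_j=\mathcal F_{t'}\cap O_j$ are compact.

We shall add to the objective nonnegative multiples of squared distances to points. This preserves the form (1.2) and assumptions (A1) and (A2). For such an objective $f\ge q_0$, put $\nu_j=\min_{\Omega_j}f$. If $\nu_j\le t'$, every minimizer of $f$ on $\Omega_j$ is a local minimizer on the feasible set. This is because $f>t'$ at feasible points outside $\mathcal F_{t'}$.

If $\nu_j=\nu_k$ with $j\neq k$, add a small multiple of the squared distance to a minimizer on $\Omega_j$. This keeps $\nu_j$, increases $\nu_k$, and preserves strict inequalities. After at most three such steps and a relabeling, we have $\nu_1<\nu_2<\nu_3<t'$.

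Let $X$ minimize $f$ on $\Omega_3$. It is an LNG minimizer of $f$. Let $\lambda$ be its multiplier and $A$ the corresponding matrix $A(\lambda)$ for the objective $f$. For $s>0$, put

$$f_s=f+s\|\cdot-X\|^2.$$

Then $X$ is a strict local minimizer of $f_s$, with value $\nu_3$, multiplier $\lambda$ and matrix $A+sI$. The minima $\nu_1(s),\nu_2(s)$ of $f_s$ on $\Omega_1,\Omega_2$ are continuous and tend to infinity with $s$. Choose $s>0$ such that the larger of them equals $\nu_3$.

If the other one is below $\nu_3$, then $X$ is a strict LNG minimizer of $f_s$ that shares its value with another local minimizer. This contradicts (i).

Otherwise, $f_s$ has three global minimizers $X$, $X_1\in\Omega_1$ and $X_2\in\Omega_2$. By Lemma 2.2(b), $A+sI\succeq0$. Its kernel lies in $\mathbb Ku$, where $u$ is an eigenvector for the only negative eigenvalue of $A$. By (2.1), for $j=1,2$,

$$0=f_s(X_j)-f_s(X)=\langle X_j-X,(A+sI)(X_j-X)\rangle-\sum_i\lambda_iq_i(X_j).$$

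The quadratic term is nonnegative, each $\lambda_iq_i(X_j)$ is nonpositive, and $\lambda_i>0$ for $i\in\mathcal I$. Hence $X_j-X\in N_u$, and all constraints are active at $X_j$. This contradicts Lemma 2.2(a), applied to $f$. So $\mathcal F_t$ has at most two components.

Finally, let $\Omega$ be a component with no global minimizer. It is compact and open in $\mathcal F_t$, so every minimizer of $q_0$ on $\Omega$ is an LNG minimizer. Let $X$ be one of them. By Theorem 2.2(ii), it is strict.

Suppose that $X'\in\Omega$ is another local minimizer. By (i), $q_0(X')>q_0(X)$. For small $\varepsilon>0$, consider the sublevel set of $q_0+\varepsilon\|\cdot-X'\|^2$ at level $q_0(X')$. It is contained in $\mathcal F_t$ and has $X'$ as an isolated point. It also contains $X$ and a global minimizer of $q_0$, which lie in different components of $\mathcal F_t$. It therefore has at least three components, which we have shown to be impossible. □

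**Remark.** For a sphere, $\mathcal P$ is a half-line, so Theorems 2.2 and 2.3(iv) give the results of Martínez [9] and Wang and Xia [14]. For any single constraint, $\mathcal P$ is an interval. Under (A1) and (A2), we thus recover the bound of two from [1].

## 3. Sharpness of the Bounds

We first show that every facet can carry an LNG minimizer.

**Theorem 3.1.** *For every $n\ge1$ and all $\mathbb K,p$ with $r\ge2$, there is a problem (1.1) with diagonal Hessians that satisfies (A1) and (A2) and has exactly $n$ LNG minimizers. Its feasible set is the intersection of $m=r$ solid ellipsoids, one of which is a ball.*

**Proof.** We construct vectors $a_1,\dots,a_n\in\mathbb R^r$ and positive definite quadratic forms $Q_1,\dots,Q_n$ on $\mathbb R^r$ with two properties:

1. Some unit vector $e$ satisfies $a_k^Te>0$ for all $k$.
2. For each $k$, the function
$$d_n(\lambda)=-\sum_{j=1}^n\frac{Q_j(\lambda)}{1+a_j^T\lambda}$$
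has a critical point with positive definite Hessian at which $1+a_k^T\lambda<0$ and $1+a_j^T\lambda>0$ for $j\ne k$.

We use induction, starting from $d_0=0$ and any $e$. Given $d_n$, put $\hat d(\lambda)=-\sum_jQ_j(\lambda)/a_j^T\lambda$. This function is smooth near $e$ and homogeneous of degree one. Hence $e^T\nabla\hat d(e)=\hat d(e)$ and $\nabla^2\hat d(e)e=0$.

Take $\kappa=\gamma=1$ if $n=0$. Otherwise take $\kappa=2$ and $\gamma=-4\hat d(e)>0$. In both cases $\gamma(\kappa-1)/\kappa^2=-\hat d(e)$.

Since $r\ge2$, there is a unit vector $e'$, linearly independent of $e$, with $a_k^Te'>0$ for all $k$. Choose $a$ with $a^Te=-1-\kappa$ and $a^Te'=1$. For $M>0$, put

$$w=-\frac\kappa2\nabla\hat d(e)-\frac{\gamma}{2\kappa}\,a,\qquad Q(\lambda)=\frac{(w^T\lambda)^2}{\gamma}+M\|\lambda-(e^T\lambda)e\|^2,\qquad g(\lambda)=-\frac{Q(\lambda)}{1+a^T\lambda}.$$

We have $w^Te=\gamma$. So $Q$ is positive definite, $Q(e)=\gamma$ and $\nabla Q(e)=2w$. Direct differentiation gives

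$$\nabla g(e)=\frac{2w}{\kappa}+\frac{\gamma a}{\kappa^2}=-\nabla\hat d(e),\qquad v^T\nabla^2g(e)v=\frac2\kappa\,Q\Big(v+\frac{a^Tv}{\kappa}\,e\Big).$$

Thus $e$ is a critical point of $\hat d+g$. The Hessian form there is the sum of $(2M/\kappa)\|v-(e^Tv)e\|^2$ and a form independent of $M$, whose value at $v=e$ is $2\gamma/\kappa^3>0$. Fix $M$ so large that this sum is positive definite.

Put $a_{n+1}=\varepsilon a$ and $Q_{n+1}=\varepsilon Q$, so that $d_{n+1}(\lambda)=d_n(\lambda)+g(\varepsilon\lambda)/\varepsilon$. As $\varepsilon\downarrow0$, we have $d_{n+1}\to d_n$ in $C^2$ near the $n$ old critical points. These points therefore persist, and the new denominator is positive at them. Also,

$$\varepsilon\,d_{n+1}(\lambda/\varepsilon)=-\sum_{j=1}^n\frac{Q_j(\lambda)}{\varepsilon+a_j^T\lambda}+g(\lambda)\ \longrightarrow\ \hat d(\lambda)+g(\lambda)$$

in $C^2$ near $e$. Hence $d_{n+1}$ has a further critical point $\lambda_\varepsilon/\varepsilon$, with $\lambda_\varepsilon\to e$ and positive definite Hessian. The old denominators are positive there, and the new one tends to $-\kappa$. Property 1 holds with $e'$, and the induction is complete.

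Now pass to a basis of $\mathbb R^r$ consisting of vectors close to $e$. Then all entries of every $a_k$ are positive. Write $Q_k(\lambda)=\|R_k\lambda\|^2$ with $R_k$ nonsingular, and identify the rows of $X$ with vectors $x_k\in\mathbb R^r$. Define $q_1,\dots,q_r$ by

$$\|X\|^2+\sum_i\lambda_iq_i(X)=\sum_{k=1}^n\Big[(1+a_k^T\lambda)\|x_k\|^2+2x_k^TR_k\lambda\Big].$$

Minimize $q_0=\|X\|^2-\tau\sum_iq_i$ subject to $q_i\le0$, $i=1,\dots,r$.

The constraints are strictly convex. They vanish at $X=0$ with independent gradients, so there is a strictly feasible point. Hence (A1) and (A2) hold.

For this problem, $d(\lambda)=d_n(\lambda-\tau\mathbf 1)$, where $\mathbf 1=(1,\dots,1)^T$. For large $\tau$, the $n$ critical points have positive entries. By Theorem 2.2(i) and the uniqueness of multipliers, they give $n$ distinct LNG minimizers. By Theorem 2.3(iv), there are no others. Scaling and translating the rows turns the first constraint into a ball. □

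One more constraint destroys the bounds of Theorem 2.3.

**Theorem 3.2.** *For all $\mathbb K,p$ and every $n\ge5$, there are two problems (1.1) with $m=r+1$, satisfying (A1) and (A2), with the following properties. The first has $n-2$ strict LNG minimizers of the same value, and a sublevel set with at least $n-1$ components. The second has diagonal Hessians and more than $n$ LNG minimizers.*

**Proof.** Denote the rows of $X$ by $x_0,\dots,x_{n-1}\in\mathbb R^r$. In this proof, $j$ and $k$ range over $1,\dots,n-1$. Put $y_k=\|x_k\|^2$. Choose distinct real numbers $\alpha_k$, a unit vector $e\in\mathbb R^r$, and $0<\varepsilon<1/\max_k\alpha_k^2$. Let

$$\psi=\sum_k\alpha_k^2y_k-\|x_0\|^2,$$

and impose the $r+1$ equations

$$x_0=\Big(\sum_k\alpha_ky_k\Big)e,\qquad\sum_ky_k-\varepsilon\psi=1.\tag{3.1}$$

The last equation has a positive definite Hessian, so (A2) holds for every objective.

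The first $r$ equations define a graph over $(x_1,\dots,x_{n-1})$. On this graph, the left side of the last equation equals $\sum_k(1-\varepsilon\alpha_k^2)y_k+\varepsilon(\sum_k\alpha_ky_k)^2$. Its radial derivative is positive away from the origin. The constraint gradients are therefore independent, and (A1) holds.

On the feasible set, Lagrange's identity and (3.1) give

$$\sum_{j<k}(\alpha_j-\alpha_k)^2y_jy_k=\Big(\sum_ky_k\Big)\big(\psi+\|x_0\|^2\big)-\|x_0\|^2=\Big(\sum_ky_k+\varepsilon\|x_0\|^2\Big)\psi.$$

So $\psi\ge0$ there, and $\psi$ vanishes exactly on the disjoint spheres

$$\Sigma_k=\{x_0=\alpha_ke,\ y_k=1,\ y_j=0\text{ for }j\ne k\}.$$

The same identity gives $c>0$ such that $\psi\ge c\sum_{j\ne k}y_j$ at feasible points near $\Sigma_k$, for each $k$. Take $0<\eta<c$, $\theta\in\{0,1\}$ and

$$q_0=\psi-\eta\,y_{n-1}+\theta\,\Big\|\sum_kx_k-e\Big\|^2.$$

The point of $\Sigma_{n-1}$ with $x_{n-1}=e$ has value $-\eta<0$. For $k\le n-2$, we have $q_0\ge0$ at feasible points near $\Sigma_k$.

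If $\theta=1$, equality holds only at the point of $\Sigma_k$ with $x_k=e$. These $n-2$ points are strict LNG minimizers and are isolated in $\mathcal F_0$. This gives the first problem.

If $\theta=0$, the Hessians are diagonal, and equality holds on all of $\Sigma_k$. Each sphere has at least two points, so there are at least $2(n-2)>n$ LNG minimizers. This gives the second problem. □

## 4. Application to the Complex CDT Problem

The CDT subproblem was one of the motivations of [9]. Its complex version is

$$\text{Minimize } s^*Gs+2\operatorname{Re}g^*s\quad\text{s.t.}\quad\|s\|\le\Delta,\qquad\|Js-b\|\le\theta,\qquad s\in\mathbb C^n,\tag{4.1}$$

where $G$ is Hermitian.

**Theorem 4.1.** *Suppose that (4.1) has a strictly feasible point.*

*(i) At every LNG minimizer both constraints are active, with independent gradients and positive multipliers. The strict LNG minimizers are exactly the points $s=X(\lambda)$ for which $\lambda_1,\lambda_2>0$, the matrix $G+\lambda_1I+\lambda_2J^*J$ is nonsingular with exactly one negative eigenvalue, and (2.5) holds.*

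*(ii) For every $t$, all local minimizers of value at most $t$, with at most one exception, lie in components of $\mathcal F_t$ that contain a global minimizer.*

*(iii) If $G$ commutes with $J^*J$, there are at most $n$ LNG minimizers. This bound is attained for every $n$.*

**Proof.** Square the constraints. Then $m=r=2$, the strictly feasible point gives (A1), and the ball gives (A2). Parts (i) and (ii) follow from Theorems 2.1, 2.2 and 2.3(ii). In (iii), one unitary matrix diagonalizes $G$, $I$ and $J^*J$, so Theorem 2.3(iv) applies. The example of Theorem 3.1 with $\mathbb K=\mathbb C$ and $p=1$ has the form (4.1), with $G$ and $J$ diagonal. □

**Remark.** Unlike the problem on the sphere, (4.1) can have nonstrict LNG minimizers, so the word "strict" in Theorems 2.2(i) and 2.3(i) is needed. For $s=(\xi,\zeta)\in\mathbb C^2$, put

$$h_1=|\xi|^2+|\zeta-1|^2-2,\qquad h_2=\operatorname{Im}\big(\bar\zeta(\xi+1)\big).$$

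Minimize $\operatorname{Re}(\bar\zeta(\xi-1))-h_1$ subject to $h_1\pm h_2\le0$. The constraints define two ellipsoids with the common interior point $(0,1)$, so an affine change of variables gives the form (4.1).

Where both constraints are active and $\xi\ne-1$, we have $\zeta=\omega(\xi+1)$ with $\omega$ real. The objective then equals

$$\omega^2\big(2\operatorname{Re}(\xi+1)-\omega|\xi+1|^2\big).$$

This is nonnegative near $(1,0)$ and vanishes on the arc $|\xi|=1$, $\zeta=0$. At $(1,0)$ the constraint gradients are independent and both multipliers equal $1/2$. Hence $(1,0)$ is a nonstrict local minimizer. It is not global, because the feasible point $(0,1+\sqrt2)$ has a negative value.
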